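# Adapting to a Hidden Factorization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Arnal, Berenfeld, Rosenberg and Cabannes showed that, under a separation assumption, a discrete distribution with a hidden factorial structure can be learned at a rate governed by its best factorization. Their proof controls one estimator for each possible factorization, and then counts the factorizations. We give a shorter, self-contained proof in which only two estimators are controlled. All wrong factorizations are ruled out at once by a deterministic inequality. The argument also yields an explicit constant and a smaller complexity parameter, and the estimator takes nothing but the sample as input.

## 1 Introduction

**Context and motivations.** Learning an arbitrary distribution on a finite set $\mathcal X\times\mathcal Y$ to accuracy $\varepsilon$ in total variation takes about $|\mathcal X||\mathcal Y|/\varepsilon^2$ observations. Arnal et al. (2024) study a model in which inputs and outputs split into unknown coordinates, and each output coordinate depends on a few input coordinates. Their main theoretical result (their Theorem 3) replaces $|\mathcal X||\mathcal Y|$, for small $\varepsilon$, by a complexity $\chi(p)$ that can be exponentially smaller.

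Their proof, the only one we know of, fits an estimator to each factorization, whether right or wrong, and bounds its error by expanding ratios of histograms. It then counts the factorizations and takes a union bound, so that a test classifies all of them correctly.

**Contributions.** Our starting point is that the estimators attached to wrong factorizations need no analysis. The estimator attached to a factorization $\mathcal F$ factors along $\mathcal F$ by construction. If it happens to be close to $p$, then $p$ nearly factors along $\mathcal F$, and the separation assumption forces $p$ to factor exactly. This has three consequences:

1. The theorem follows from one deviation bound, applied to two fixed factorizations. There is no counting, no union bound over factorizations and no ratio of histograms.
2. The original statement is obtained in full, with one estimator for all values of the separation $\omega$ and an additive term $\log(4/\delta)$. As written, the original proof uses $\omega$ in its test, and its bound for a factorization with $\ell$ output coordinates multiplies $\log(1/\delta)$ by $\ell^2$.
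3. The complexity $\chi(p)$ is lowered to the number of entries in the conditional probability tables.

**Related works.** Fitting products of conditional histograms and keeping the simplest one that agrees with the unstructured fit is the scheme of Arnal et al. (2024). We change the ordering and the threshold. Ours is set at the noise level of the unstructured fit, in the spirit of Hodges' estimator (see van der Vaart, 1998, Chapter 8) and of Lepski (1991).

Our three lemmas are variants of known facts, and we prove each of them. Lemma 1 is a weak form of a bound of Agrawal (2020). We follow his induction, whose decomposition also appears in Mardia et al. (2019), and the shortcut suggested in his Remark 3. Lemma 2 multiplies this bound over the tables of a model, as Leland and Choi (2026) do for probabilistic circuits of known structure. Lemma 3 is a conditional version of an observation from independence testing (Batu et al., 2001); see Daskalakis and Pan (2017) for such inequalities on Bayesian networks. What is new here is the way these facts combine to handle an unknown factorization.

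## 2 Setting

We write $N=|\mathcal X|$, $M=|\mathcal Y|$ and $K=NM$. We observe $n$ independent draws from a distribution $p$ on $\mathcal X\times\mathcal Y$ whose marginal on $\mathcal X$ is uniform. We assume $M\ge2$, since $p$ is known otherwise. For distributions $\mu,\nu$ on a finite set,

$$
\mathrm{TV}(\mu,\nu)=\frac12\sum_c|\mu(c)-\nu(c)|,\qquad \mathrm{KL}(\mu\,\|\,\nu)=\sum_c\mu(c)\log\frac{\mu(c)}{\nu(c)}.
$$

### 2.1 The Factorization Hypothesis

A *factorization* $\mathcal F$ consists of bijections $\mathcal X\cong\prod_{i\in[k]}\mathcal X_i$ and $\mathcal Y\cong\prod_{j\in[\ell]}\mathcal Y_j$, together with subsets $I_1,\dots,I_\ell\subseteq[k]$. The *parents* of the coordinate $y_j$ are $\mathrm{pa}_j=(x_i)_{i\in I_j}$. We write $|\mathrm{pa}_j|$ for the number of values they can take, and $q_j=|\mathcal Y_j|$.

Factors with one element play no role and are discarded. Hence $\ell\le\log_2M$, and there are finitely many factorizations up to relabeling.

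Let $p_j(\cdot\,|\,z)$ be the law of $y_j$ given $\mathrm{pa}_j=z$, and set

$$
p_{\mathcal F}(x,y)=\frac1N\prod_{j\in[\ell]}p_j(y_j\,|\,\mathrm{pa}_j).
$$

We say that $p$ *factors along* $\mathcal F$, and write $\mathcal F\in\mathcal G(p)$, when

$$
p=p_{\mathcal F}.\tag{FH}
$$

This always holds for the trivial factorization $\mathcal O$, in which $\ell=1$ and $\mathrm{pa}_1=x$. For $\omega\in(0,1)$, the class $\Sigma(\omega)$ consists of the distributions $p$ with uniform marginal on $\mathcal X$ such that

$$
\mathrm{TV}(p_{\mathcal F},p)>\omega\quad\text{for every }\mathcal F\notin\mathcal G(p).\tag{Sep}
$$

### 2.2 The Estimator

Given $\mathcal F$, let $\widehat p_j(\cdot\,|\,z)$ be the histogram of $y_j$ over the observations with $\mathrm{pa}_j=z$, or the uniform law if there are none. The distribution

$$
\widehat p_{\mathcal F}(x,y)=\frac1N\prod_{j\in[\ell]}\widehat p_j(y_j\,|\,\mathrm{pa}_j)
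$$

factors along $\mathcal F$, whatever the data. Its tables have

$$
D(\mathcal F)=\sum_{j\in[\ell]}|\mathrm{pa}_j|\,q_j
$$

entries. In particular $D(\mathcal O)=K$.

List the factorizations once and for all by nondecreasing $D(\mathcal F)$. Call $\mathcal F$ *accepted* if

$$
\mathrm{TV}(\widehat p_{\mathcal F},\widehat p_{\mathcal O})\le3\tau,\qquad\text{where }\tau=\sqrt{3K/n}.
$$

The estimator $\widehat p$ is $\widehat p_{\mathcal F}$ for the first accepted $\mathcal F$ in the list. It is well defined because $\mathcal O$ is always accepted.

## 3 Theoretical Analysis

### 3.1 Approximation Complexity

For completeness, we first record the other result of Arnal et al. (2024), their Theorem 1. Their construction amounts to the subadditivity of the rank.

**Proposition 1.** *If $p$ is positive, the matrix $\Lambda=(\log p(y|x))_{y,x}$ can be written as $U^\top G$, where $U$ and $G$ each have*

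$$
\bar\chi(p)=\min_{\mathcal F\in\mathcal G(p)}\sum_{j\in[\ell]}\min\{|\mathrm{pa}_j|,q_j\}
$$

*rows.*

### 3.2 Statistical Complexity

The complexity used by Arnal et al. (2024) and the one used here are, respectively,

$$
\chi(p)=\min_{\mathcal F\in\mathcal G(p)}\ell^2\Big\{\log\ell+\max_{j\in[\ell]}|\mathrm{pa}_j|\,q_j\Big\},\qquad D(p)=\min_{\mathcal F\in\mathcal G(p)}D(\mathcal F).
$$

Since $\sum_j\log_2q_j\le D(\mathcal F)\le\ell\max_j|\mathrm{pa}_j|\,q_j$, we have

$$
1\le\log_2M\le D(p)\le\chi(p).\tag{1}
$$

**Theorem 1.** *Let $\omega,\delta\in(0,1)$, let $0<\varepsilon<\omega/(K\log_2K)^{1/2}$, and let $p\in\Sigma(\omega)$. If*

$$
n\ge300\,\frac{D(p)+\log(4/\delta)}{\varepsilon^2},
$$

*then $\mathrm{TV}(\widehat p,p)\le\varepsilon$ with probability at least $1-\delta$.*

By (1), this contains Theorem 3 of Arnal et al. (2024), which is the same statement with $\chi(p)$ in place of $D(p)$ and an unspecified constant. If total variation is defined without the factor $1/2$, apply the theorem to $\varepsilon/2$ and $\omega/2$. All proofs are in Appendix A.

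**Remark (Separating the costs).** The proof uses the conditions on $\varepsilon$ and $n$ only through

$$
n\ge75\,\frac{D(p)+\log(4/\delta)}{\varepsilon^2},\qquad n\ge300\,\frac{K(\log_2M)^2}{\omega^2},\qquad n\ge8N\log\frac{4N}{\delta}.\tag{2}
$$

These pay respectively for estimating the tables, finding the factorization and seeing every input often enough. The conclusion therefore holds under (2), with no relation between $\varepsilon$ and $\omega$.

## 4 Discussion

The number of candidate structures never enters the proof, because each fitted model serves as a certificate for its own structure. The only comparison needed is with the unstructured fit.

This comparison is also why the sample must be larger than $|\mathcal X||\mathcal Y|$, as it must in the original theorem. By (2), that cost is paid once and does not grow as $\varepsilon$ decreases. Like the original estimator, ours searches through all factorizations, and we make no claim about its running time.

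## A Theory Supplement

**Proof of Proposition 1.** For $\mathcal F\in\mathcal G(p)$, the matrix $\Lambda$ is the sum of the matrices $(\log p_j(y_j|\mathrm{pa}_j))_{y,x}$. The $j$-th of these has at most $q_j$ distinct rows and $|\mathrm{pa}_j|$ distinct columns. Hence $\operatorname{rank}\Lambda\le\bar\chi(p)$, which is the claim. ∎

Theorem 1 relies on two textbook inequalities.

- *Pinsker's inequality:* $2\,\mathrm{TV}(\mu,\nu)^2\le\mathrm{KL}(\mu\,\|\,\nu)$.
- *Chernoff's bound:* let $B\sim\mathrm{Bin}(m,\theta)$ and $w(b)=m\,\mathrm{KL}(\mathrm{Ber}(b/m)\,\|\,\mathrm{Ber}(\theta))$ for $b\in[0,m]$. Then $e^{-w(b)}$ bounds $\mathbb P(B\ge b)$ if $b\ge m\theta$, and bounds $\mathbb P(B\le b)$ if $b\le m\theta$. In particular, $\mathbb P(B\le m\theta/2)\le e^{-m\theta/8}$.

**Lemma 1 (One histogram).** *Let $\widehat\pi$ be the histogram of $m$ independent draws from a law $\pi$ on $s$ points. Let $W=m\,\mathrm{KL}(\widehat\pi\,\|\,\pi)$, with $W=0$ if $m=0$. Then $\mathbb E\,e^{W/2}\le3^{s-1}$.*

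*Proof.* We may assume that $\pi$ is positive, $m\ge1$ and $s\ge2$. Let $a_1,\dots,a_s$ be the counts.

If $s=2$, then $W=w(a_1)$ with $\theta=\pi_1$. On each side of $m\theta$, apply Chernoff's bound at the nearest integer $b$ with $w(b)>u$, if there is one. This gives $\mathbb P(W>u)\le2e^{-u}$, so

$$
\mathbb E\,e^{W/2}=1+\frac12\int_0^\infty e^{u/2}\,\mathbb P(W>u)\,du\le3.
$$

If $s>2$, splitting the logarithms gives

$$
W=w(a_1)+\sum_{c\ge2}a_c\log\frac{a_c/(m-a_1)}{\pi_c/(1-\pi_1)},
$$

where terms with $a_c=0$ vanish. Given $a_1$, the sum is the same statistic for $m-a_1$ draws from a law on $s-1$ points. By induction, $\mathbb E\,e^{W/2}\le3^{s-2}\,\mathbb E\,e^{w(a_1)/2}\le3^{s-1}$. ∎

**Lemma 2 (One correct factorization).** *Let $\mathcal F\in\mathcal G(p)$ and $n\ge8N\log(4N/\delta)$. With probability at least $1-\delta/2$,*

$$
n\,\mathrm{TV}(\widehat p_{\mathcal F},p)^2\le3D(\mathcal F)+2\log(4/\delta).
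$$

*Proof.* Let $n_x$ count the observations with input $x$, and $n_{j,z}$ those with $\mathrm{pa}_j=z$. Since KL is additive over products,

$$
S:=\sum_xn_x\,\mathrm{KL}\big(\widehat p_{\mathcal F}(\cdot|x)\,\|\,p(\cdot|x)\big)=\sum_{j,z}n_{j,z}\,\mathrm{KL}\big(\widehat p_j(\cdot|z)\,\|\,p_j(\cdot|z)\big),
$$

where terms with a zero count are omitted.

Condition on the inputs. By (FH), the $n\ell$ output coordinates are then independent, and the term $(j,z)$ depends on its own group of them, namely $n_{j,z}$ draws from $p_j(\cdot|z)$. The terms are thus independent, and Lemma 1 gives $\mathbb E\,e^{S/2}\le3^{D(\mathcal F)}\le e^{3D(\mathcal F)/2}$. By Markov's inequality, $S\le3D(\mathcal F)+2\log(4/\delta)$ except with probability at most $\delta/4$.

By Chernoff's bound, $n_x\ge n/(2N)$ for all $x$, except with probability at most $Ne^{-n/(8N)}\le\delta/4$. When this holds, Pinsker's inequality gives

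$$
n\,\mathrm{TV}(\widehat p_{\mathcal F},p)^2\le\frac n2\,\mathrm{KL}(\widehat p_{\mathcal F}\,\|\,p)=\sum_x\frac n{2N}\,\mathrm{KL}\big(\widehat p_{\mathcal F}(\cdot|x)\,\|\,p(\cdot|x)\big)\le S.\qquad∎
$$

**Lemma 3 (Certificate).** *Let $\mathcal F$ be any factorization. If a distribution $r$ with uniform marginal on $\mathcal X$ factors along $\mathcal F$, then $\mathrm{TV}(p_{\mathcal F},p)\le(\ell+1)\,\mathrm{TV}(r,p)$.*

*Proof.* Exchanging the $\ell$ factors one at a time gives

$$
\mathrm{TV}(p_{\mathcal F},r)\le\sum_{j\in[\ell]}\frac1N\sum_x\mathrm{TV}\big(p_j(\cdot|\mathrm{pa}_j),r_j(\cdot|\mathrm{pa}_j)\big).
$$

As $\mathrm{pa}_j$ is uniform under both $p$ and $r$, the $j$-th term is the distance between the laws of $(\mathrm{pa}_j,y_j)$ under $p$ and under $r$. It is therefore at most $\mathrm{TV}(p,r)$. The triangle inequality concludes. ∎

**Proof of Theorem 1.** The first condition of (2) holds by assumption. The other two follow from (1), because the hypotheses give

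$$
n\ge300\,\big(D(p)+\log(4/\delta)\big)\,\frac{K\log_2K}{\omega^2}.
$$

Let $\eta=\varepsilon/5$, and let $\mathcal F^*$ be the first element of $\mathcal G(p)$ in the list. It does not depend on the data, and $D(\mathcal F^*)=D(p)$. Apply Lemma 2 to $\mathcal F^*$ and to $\mathcal O$. By the first condition of (2), with probability at least $1-\delta$,

$$
\mathrm{TV}(\widehat p_{\mathcal F^*},p)\le\eta\qquad\text{and}\qquad\mathrm{TV}(\widehat p_{\mathcal O},p)\le\tau+\eta.\tag{3}
$$

Assume (3); the rest is deterministic. Every accepted $\mathcal F$ satisfies

$$
\mathrm{TV}(\widehat p_{\mathcal F},p)\le4\tau+\eta.\tag{4}
$$

If $\tau\le\eta$, this already gives $\mathrm{TV}(\widehat p,p)\le5\eta=\varepsilon$.

If $\tau>\eta$, then $\mathcal F^*$ is accepted, since (3) gives $\mathrm{TV}(\widehat p_{\mathcal F^*},\widehat p_{\mathcal O})\le\tau+2\eta\le3\tau$. Moreover, for any accepted $\mathcal F$, Lemma 3 with $r=\widehat p_{\mathcal F}$, the bound (4) and the second condition of (2) give

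$$
\mathrm{TV}(p_{\mathcal F},p)\le5\tau(\ell+1)\le10\,\tau\log_2M\le\omega.
$$

By (Sep), every accepted factorization thus lies in $\mathcal G(p)$. The first accepted one is therefore $\mathcal F^*$, and $\mathrm{TV}(\widehat p,p)\le\eta\le\varepsilon$ by (3). ∎
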